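# CBF-Based Reference Governors without Steady-State Tightening: Terraced Margins and a Sharp Smoothness Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** The reference governor of Nakano, Garone, and Notomista projects a gradient flow onto one Control Barrier Function (CBF) condition built from Dynamic Safety Margins (DSMs). Its softmin barrier discards a layer of admissible references along the constraint boundary. This letter determines when that layer can be recovered without changing the closed-form update. We consider smooth, exponentially prestabilized plants, compact admissible sets satisfying a constraint qualification, and barriers equal to a threshold minus a Lyapunov function. We construct a terraced threshold, independent of the target and the gains, that retains every strictly admissible reference and makes every accumulation point of the reference a Karush–Kuhn–Tucker (KKT) point. Its gradient can have any concave modulus of continuity weaker than Lipschitz. This is sharp when the reference has dimension at least two and some boundary point has a single active constraint: among thresholds that retain all these references and have a $K$-Lipschitz gradient, the best worst-case KKT residual is of exact order $K^{-1/2}$.

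## I. INTRODUCTION

A constrained controller must keep a system safe and still bring it to its target. Control Barrier Functions (CBFs) address the first requirement by minimally correcting a nominal input [1]. Reference governors instead adjust the command of a prestabilized loop [2], and the Explicit Reference Governor (ERG) does so in closed form using a Dynamic Safety Margin (DSM) [3]. Convergence results for governors usually keep the reference a fixed distance away from the boundary of the admissible set.

Freire and Nicotra showed that DSMs are CBFs for the augmented state–reference system [4]. Nakano, Garone, and Notomista [5] merged the DSMs and the steady-state constraints with a softmin and obtained a closed-form projected gradient law. They proved convergence to stationary points, and to the target under convexity assumptions. These results concern an inner approximation of the admissible set. Shangguan et al. [6] impose unsmoothed DSMs in a quadratic program and prove convergence under additional regularity and small-gain hypotheses.

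This letter asks how far the guarantees of [5] extend if no strictly admissible reference may be discarded. Under the assumptions of Section II, the answer depends on the smoothness of the Lyapunov threshold.

- A threshold with a geometric sequence of small, increasingly steep steps gives convergence to the KKT set of the original constraints (Theorem 1). Several constraints may be active together, and no gain condition is needed. The threshold can be arbitrarily close, in ratio, to the smallest of the original ones.
- For references of dimension at least two, no threshold with a Lipschitz gradient does this, provided that some boundary point has a single active constraint. For Lipschitz constant $K$, the optimal worst-case residual is $\Theta(K^{-1/2})$ (Theorem 2 and Corollary 2).
- Sharpening the softmin is not a substitute. Near such a boundary point, if the nominal flow meets the boundary almost perpendicularly, the governor of [5] is delayed by $\Omega(\beta/\log\beta)$, where $\beta$ is the softmin parameter (Proposition 2).

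Section II states the problem, and Section III collects basic estimates. Section IV contains the construction and the lower bounds. Section V treats two examples, and Section VI concludes.

## II. PROBLEM FORMULATION

Consider a prestabilized plant with a governed reference,
$$\dot x=F(x,g),\qquad \dot g=\rho,$$
where $x\in\mathbb R^n$, $g\in\mathbb R^\ell$, and $F(x_g,g)=0$. The constraints are $h_i(x,g)\ge0$, $i=1,\dots,n_c$. Write
$$e=x-x_g,\qquad y_i(g)=h_i(x_g,g),$$
$$\mathcal V=\{g\mid y_i(g)\ge0\ \forall i\},\qquad \mathcal V^\circ=\{g\mid y_i(g)>0\ \forall i\}.$$
Constraint $i$ is *active* at $p\in\mathcal V$ if $y_i(p)=0$. The following assumptions hold throughout, except where stated otherwise.

**Assumption 1 (Plant).** The map $F$ is $C^1$ and $g\mapsto x_g$ is $C^2$. There is a $C^1$ output $\pi$ with $\pi(x_g)=g$. There are a $C^2$ function $V$ with $V(x_g,g)=0$ and constants $c_1,c_x>0$ such that
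$$V\ge c_1\|e\|^2,\qquad D:=-\nabla_xV^{\mathsf T}F\ge c_x\|e\|^2$$
for all $x$ and all $g$ near $\mathcal V$.

**Assumption 2 (Constraints).** The $h_i$ are $C^2$, and $\mathcal V$ is nonempty and compact. At each $p\in\mathcal V$, some $z$ satisfies $\nabla y_i(p)^{\mathsf T}z>0$ for all active $i$. The DSMs are $\Delta_i=\Gamma_i-V$, with $\Gamma_i=m_i^2$ on $\mathcal V$, where $m_i=\gamma_iy_i$ and $\gamma_i>0$ is $C^2$ near $\mathcal V$. For $g\in\mathcal V$, $\Delta_i\ge0$ implies $h_i\ge0$.

Thresholds of this form arise for linear plants with affine constraints and quadratic $V$, and for the manipulator in [5].

**Assumption 3 (Dependence on the reference).** For each $i$, at least one of the following holds:

- (a) $h_i$ depends only on $x$;
- (b) $y_i>0$ on $\mathcal V$;
- (c) $g\in\mathcal V$ and $\Delta_i\ge0$ imply $y_i(\pi(x))\ge0$.

Case (a) covers state constraints, and (b) covers input bounds that are slack at steady state. Any other constraint satisfies (c) once $\gamma_i$ is multiplied by a small enough constant, since $|y_i(\pi(x))-y_i(g)|=O(\|e\|)$ and $\|e\|\le\gamma_iy_i/\sqrt{c_1}$.

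**Definition 1.** Let $\Gamma_{\min}=\min_i\Gamma_i$. A *lossless threshold* is a $C^1$ function $\Gamma$ on $\mathcal V^\circ$ with $0<\Gamma\le\Gamma_{\min}$. Its barrier and safe set are
$$H=\Gamma(g)-V(x,g),\qquad \mathcal C=\{(x,g)\mid g\in\mathcal V^\circ,\ H>0\}.$$

Thus $\mathcal C$ contains the equilibrium of every strictly admissible reference.

Let $U$ be a $C^1$ potential on $\mathbb R^\ell$, denoted $V_g(\cdot,r)$ in [5], and let $\alpha>0$. Set $a=-\nabla_gH$ and $b=\nabla_xH^{\mathsf T}F+\alpha H$. The update law of [5] is
$$\rho=\arg\min_{a^{\mathsf T}z\le b}\|z+\nabla U\|^2=-\nabla U-\mu a,\tag{1}$$
where $\mu=\max\{0,-a^{\mathsf T}\nabla U-b\}/\|a\|^2$, and $\mu=0$ if $a=0$. A *solution* is a closed-loop trajectory starting in $\mathcal C$.

**Definition 2.** For $p\in\mathcal V$, let $N(p)$ be the convex cone generated by the active gradients $\nabla y_i(p)$, with $N(p)=\{0\}$ on $\mathcal V^\circ$. The *residual* is
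$$\operatorname{res}(p)=\operatorname{dist}\big(\nabla U(p)/\|\nabla U(p)\|,\ N(p)\big),$$
with $\operatorname{res}(p)=0$ if $\nabla U(p)=0$.

The residual vanishes exactly at the KKT points of $U$ on $\mathcal V$. The objective is to find one lossless threshold such that, for all $U$ and $\alpha$, every accumulation point of $g(t)$ has zero residual.

## III. PRELIMINARIES

The symbols $c$ and $C$ denote positive constants that may change from line to line. They never depend on the solution.

### A. Properties of the Projected Update

Both gradients of $V$ vanish at $(x_g,g)$. Let $P(g)=\frac12\nabla^2_{xx}V(x_g,g)\succ0$ and $G(g)=\partial x_g/\partial g$. Differentiating $\nabla_xV(x_g,g)=0$ and applying Taylor's theorem gives, uniformly on $\mathcal V$,
$$V=e^{\mathsf T}Pe+o(\|e\|^2),\qquad \nabla_gV=-2G^{\mathsf T}Pe+o(\|e\|).\tag{2}$$
On the compact set $\{g\in\mathcal V,\ V\le\Gamma_{\min}\}$ we therefore have, for a constant $L$,
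$$V\le C\|e\|^2,\qquad \|F\|\le C\|e\|,\qquad \|\nabla_gV\|\le L\sqrt V.\tag{3}$$
Both $g-\pi(x)$ and $\frac{d}{dt}\pi(x)$ are $O(\|e\|)$. Hence trajectories in this set satisfy
$$\|g(t)-g(s)\|\le C\Big(\|e(s)\|+\|e(t)\|+\int_s^t\|e\|\Big).\tag{4}$$

**Lemma 1.** For any lossless threshold, solutions exist for all $t\ge0$, remain in $\mathcal C$, and satisfy the constraints. Along them, $\dot H\ge-\alpha H$, $e(t)\to0$, and
$$\dot U\le-\|\rho\|^2,\qquad \|\rho\|\le\|\nabla U\|,\tag{5}$$
$$\dot U\le\nabla U^{\mathsf T}z+\tfrac12\|z\|^2\quad\text{whenever }a^{\mathsf T}z\le b.\tag{6}$$
Moreover, $b\ge c\,\Gamma$, with $c$ independent of $\Gamma$ and $U$, and uniform over $\alpha\ge\alpha_0>0$.

*Proof.* By (3), $b=D+\alpha H\ge c(V+H)=c\,\Gamma>0$. Thus (1) is continuous on $\mathcal C$, and $z=0$ is feasible. As in [5, Lemma 1], the projection inequality with $z=0$ gives (5). Expanding $\|\rho+\nabla U\|^2\le\|z+\nabla U\|^2$ gives (6).

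The constraint in (1) is $\dot H\ge-\alpha H$. Since $H\le\Gamma_{\min}-V$, a solution stays in a compact subset of $\mathcal C$ on bounded time intervals. This proves global existence and safety. Finally, $\dot V\le-cV+C\|\rho\|^2$ by (3) and Young's inequality, and $\rho$ is square integrable by (5). Hence $V\to0$. ∎

### B. Scale-Invariant Aggregation

For $\nu\ge1$, define the *clearance*
$$m(g)=\Phi\big(m_1(g),\dots,m_{n_c}(g)\big),\qquad \Phi(v)=\Big(\sum_iv_i^{-\nu}\Big)^{-1/\nu}$$
on $\mathcal V^\circ$, and set $m=0$ elsewhere. Equivalently, $\log m$ is the softmin of the $\log m_i$. The approximation error is therefore relative:
$$n_c^{-2/\nu}\,\Gamma_{\min}\le m^2\le\Gamma_{\min}.\tag{7}$$
The function $\Phi$ is increasing and homogeneous of degree one. It is concave by the reverse Minkowski inequality.

**Lemma 2.** The following statements hold.

1. On $\mathcal V^\circ$, $\|\nabla m\|\le C$ and $\|\nabla^2m\|\le C/m$.
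2. As $g\to p\in\partial\mathcal V$ within $\mathcal V^\circ$, every limit of $\nabla m(g)$ lies in $N(p)$ and has norm at least $c_0$, where $c_0>0$ is independent of $p$.
3. The residual is lower semicontinuous on $\mathcal V$.

*Proof.* We have $\nabla m=\sum_iw_i\nabla m_i$, where $w_i=(m/m_i)^{\nu+1}\le1$ and $\max_iw_i\ge n_c^{-2}$. The identity $\nabla w_i=(\nu+1)w_i(\nabla m/m-\nabla m_i/m_i)$ gives part 1.

Consider the compact set of pairs $(p,w)\in\mathcal V\times[0,1]^{n_c}$ with $w_iy_i(p)=0$ for all $i$ and $\max_iw_i\ge n_c^{-2}$. On this set, $\sum_iw_i\gamma_i(p)\nabla y_i(p)$ does not vanish, by Assumption 2. Its norm thus has a positive minimum $c_0$. As $g\to p\in\partial\mathcal V$, the weights of the inactive constraints tend to zero, which proves part 2.

The same bound shows that bounded vectors in $N(p)$ have uniformly bounded coefficients. Hence $N$ has a closed graph, and part 3 follows. ∎

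## IV. REFERENCE GOVERNOR DESIGN

### A. The Terraced Threshold

A planar calculation motivates the design. Take $\dot x=g-x$, the constraint $x_2\ge0$, $V=\|x-g\|^2$, and $\Gamma=R(g_2)^2$. Let $-\nabla U=(u_1,-u_2)$ with $u_1,u_2>0$. Steady motion along the wall on $H=0$ has $\rho=g-x=(R,0)$ and $a=2R(1,-R')$. By (1), it requires
$$R'=u_2/(u_1-R).$$
Nearly perpendicular flows therefore call for very large slopes $R'$, whereas safety requires $R\le g_2$. Short, steep steps meet both requirements.

Fix $\epsilon\in(0,1/6)$ and $\nu\ge\max\{1,\epsilon^{-1}\log n_c\}$. Fix a smooth function $\chi$ with $\chi=0$ on $(-\infty,0]$, $\chi=1$ on $[1,\infty)$, $\chi'>0$ on $(0,1)$, and $\chi(1/2)=1/2$.

A *modulus* is a continuous, concave, nondecreasing function $\omega$ on $[0,\infty)$ with $\omega(0)=0$ and $\omega(1)\ge1$. Given a modulus, set
$$\eta_j=(\epsilon/12)^j,\qquad J_j=\sqrt{\omega(\eta_j)/\eta_j},\qquad K_\omega=\lim_{t\downarrow0}\omega(t)/t\in[1,\infty].$$
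Then $1\le J_j\uparrow\sqrt{K_\omega}$. For $j\ge1$ and $s\in[\eta_j,\eta_{j-1}]$, let
$$\sigma(s)=1-2\epsilon+\epsilon\,\chi\big(J_j(s/\eta_j-1)\big)\,\chi\big(2-2s/\eta_{j-1}\big),$$
and let $\sigma(s)=1-2\epsilon$ for $s\ge1$. The *terraced threshold* is
$$\Gamma(g)=R(m(g))^2,\qquad R(s)=s\,\sigma(s),\tag{8}$$
extended by zero outside $\mathcal V^\circ$. It does not depend on $U$ or $\alpha$.

The factor $\sigma$ rises by $\epsilon$ on the *step* $[\eta_j,(1+1/J_j)\eta_j]$. It stays constant up to $\eta_{j-1}/2$ and then returns gradually to $1-2\epsilon$. We denote the midpoint of the step by $\bar\eta_j\le\frac32\eta_j$.

**Proposition 1 (Size and regularity).** The threshold (8) is lossless and satisfies $\Gamma\ge(1-6\epsilon)\Gamma_{\min}$ on $\mathcal V$. It is $C^1$ on $\mathbb R^\ell$, and
$$\|\nabla\Gamma(g)-\nabla\Gamma(g')\|\le C_1\,\omega(\|g-g'\|),$$
with $C_1$ independent of $\omega$.

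*Proof.* The size bounds follow from (7), $1-2\epsilon\le\sigma\le1-\epsilon$, and $n_c^{-1/\nu}\ge1-\epsilon$. On $[\eta_j,\eta_{j-1}]$,
$$-C\le R'(s)\le CJ_j,\qquad |R''(s)|\le CJ_j^2/s,\qquad J_j^2\le C\omega(s)/s.\tag{9}$$
Together with Lemma 2, this gives $\|\nabla\Gamma\|\le C\omega(m)$ and $\|\nabla^2\Gamma\|\le C\omega(m)/m$ on $\mathcal V^\circ$. In particular, the extension by zero is $C^1$.

Let $L_m\ge1$ be a Lipschitz constant of $m$, and let $t=\|g-g'\|>0$. If $m\le2L_mt$ at both points, the gradient bound proves the claim. Otherwise $m\ge L_mt$ on the segment between them. The Hessian bound then proves the claim, since $\omega(s)/s$ is nonincreasing. ∎

For example, $\omega(t)=t\log(e+1/t)$ has $K_\omega=\infty$ and makes $\nabla\Gamma$ Hölder continuous with every exponent below one. Here $e$ is Euler's number.

### B. Safety and Convergence Analysis

In this subsection, $\Gamma$ is given by (8), and $m(t)$ abbreviates $m(g(t))$. Safety follows from Lemma 1. On $\mathcal C$ we have $\|e\|\le Cm$ and
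$$a=\nabla_gV-2RR'\nabla m.\tag{10}$$
We first show that the potential decreases at a rate at least proportional to the clearance.

**Lemma 3.** If $\operatorname{res}>0$ on a compact set $\mathcal K\subset\mathcal V$, then $\dot U\le-c\,m$ whenever $g\in\mathcal K$.

*Proof.* By compactness, it suffices to work near one $p\in\mathcal K$. Farkas' lemma and Assumption 2 give a vector $z$ with $\nabla U(p)^{\mathsf T}z<0$ and $\nabla y_i(p)^{\mathsf T}z>0$ for all active $i$.

If $p\in\partial\mathcal V$, Lemma 2 gives $\nabla m^{\mathsf T}z\ge0$ near $p$. Since $R'\ge-C$, (10) yields $a^{\mathsf T}z\le Cm$. If $p\in\mathcal V^\circ$, the same bound holds because $a$ is bounded and $m$ is bounded below near $p$.

Since $b\ge cm^2$, the velocity $c'mz$ is feasible for every small $c'>0$. Substituting it into (6) proves the claim. ∎

Next, the clearance cannot change by a large factor in a short time, however small it is.

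**Lemma 4.** There is $\tau>0$ such that every solution satisfies $m(s)\le(4/\epsilon)\,m(t)$ whenever $|s-t|\le\tau$.

*Proof.* Set $\hat h_i=h_i$ in case (a) of Assumption 3, and $\hat h_i=y_i\circ\pi$ otherwise. Each $\hat h_i$ is a $C^1$ function of $x$ alone, with $\hat h_i(x_g)=y_i(g)$. When $m$ is small, $V\le m^2$ implies $\hat h_i(x)\ge0$ in all three cases.

Let $\theta=1-\epsilon/2$, and choose $\lambda$ with $1/\theta<\lambda<1/(1-\epsilon)$. On $\mathcal C$ we have $V\le(1-\epsilon)^2m^2$. For small $m$, (2) therefore gives $V(x_g\pm\lambda e,g)\le m^2$. Consequently,
$$0\le\hat h_i(x_g\pm\lambda e)=y_i\pm\lambda\nabla\hat h_i(x_g)^{\mathsf T}e+o(m).$$
Since $m\le Cy_i$, there is $m_*>0$ such that
$$|\hat h_i(x)-y_i|\le y_i/\lambda+o(m)\le\theta y_i\quad\text{when }m\le m_*.$$

In this region, $\hat m=\Phi(\gamma_1\hat h_1,\dots,\gamma_{n_c}\hat h_{n_c})$ lies between $(1-\theta)m$ and $(1+\theta)m$. Moreover, $|\frac d{dt}\hat h_i|\le C\|e\|\le C\hat h_i$, and $\rho$ is bounded. Each $\log(\gamma_i\hat h_i)$ thus has a bounded time derivative. So does $\log\hat m$, which is their softmin.

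Choose $\tau$ so that $m$ changes by at most $m_*/2$ in time $\tau$. If $m(t)\ge m_*/2$, then $m(s)\le2m(t)$. Otherwise $m\le m_*$ between $s$ and $t$, and
$$\frac{m(s)}{m(t)}\le\frac{1+\theta}{1-\theta}\exp(C\tau)=\Big(\frac4\epsilon-1\Big)\exp(C\tau).$$
Decreasing $\tau$ completes the proof. ∎

We say that a solution *descends step $j$* at time $t\ge\tau$ if $m(t)=\bar\eta_j$ and $m\ge\bar\eta_j$ on $[t-\tau,t]$. The central observation is that steps near the boundary can be descended only near points of small residual.

**Lemma 5.** There is a constant $C_*$, independent of $\omega$, $U$, and $\alpha$, with the following property. Suppose that, for infinitely many $j$, some solution descends step $j$ at a time $t_j$, and that $g(t_j)\to p$. The solution may depend on $j$. Then
$$\operatorname{res}(p)\le C_*/\sqrt{K_\omega}.$$

*Proof.* We have $p\in\partial\mathcal V$ and may assume $\nabla U(p)\ne0$. Asymptotic notation refers to $j\to\infty$.

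**Step 1: A time at which the reference is slow.** For large $j$, Lemma 4 gives
$$\bar\eta_j\le m\le6\eta_j/\epsilon=\eta_{j-1}/2\quad\text{on }[t_j-\sqrt{\eta_j},\,t_j].\tag{11}$$
On this interval, $e=O(\eta_j)$. By (3) and (4), $x$ moves by $o(\eta_j)$ and $g$ moves by $O(\eta_j)$. By (5), the integral of $\|\rho\|^2$ over the interval is $O(\eta_j)$. It therefore contains a time $s_j$ with $\rho(s_j)\to0$.

Subscripts $s$ and $t$ will denote values at $s_j$ and $t_j$. From (1),
$$-a_s/\|a_s\|\to\nabla U(p)/\|\nabla U(p)\|.\tag{12}$$
Let $\xi=J_j(m_s/\eta_j-1)\ge1/2$. By (11),
$$R'_s=\sigma(m_s)+\epsilon J_j(m_s/\eta_j)\chi'(\xi)>0.\tag{13}$$
Let $c_\chi>0$ be the minimum of $\chi'$ on $\{\zeta\ge1/2\mid\chi(\zeta)-\chi'(\zeta)\le3/4\}$, which is a compact subset of $[1/2,1)$. We claim that
$$\limsup_jR'_s\ge\epsilon c_\chi\sqrt{K_\omega}.\tag{14}$$
This is immediate if $R'_s$ is unbounded. In Steps 2 and 3 we therefore assume that it is bounded, so that $a_s=O(\eta_j)$.

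**Step 2: A tangent inequality.** Let $d=g_t-g_s=O(\eta_j)$. Since $U(g_t)\le U(g_s)$, we have $\nabla U(p)^{\mathsf T}d\le o(\eta_j)$. By (12),
$$a_s^{\mathsf T}d\ge-o(\eta_j^2).$$
Concavity of $\Phi$, the bounds $w_i\le1$, and smoothness of the $m_i$ give
$$\nabla m(g_s)^{\mathsf T}d\ge m_t-m_s-O(\eta_j^2).$$
Evaluate $P$ and $G$ at $p$. Since $e_t=e_s-Gd+o(\eta_j)$, equations (2) and (10) yield
$$\begin{aligned}e_s^{\mathsf T}Pe_t&=V_s+\tfrac12(\nabla_gV)_s^{\mathsf T}d+o(\eta_j^2)\\&\ge V_s+R_sR'_s(m_t-m_s)-o(\eta_j^2).\end{aligned}$$

The CBF condition gives $H_t\ge\exp(-\alpha\sqrt{\eta_j})H_s$, and hence $\sqrt{H_sH_t}\ge H_s-o(\eta_j^2)$. Since $R^2=V+H$, the Cauchy–Schwarz inequality implies
$$\begin{aligned}R_sR_t&\ge e_s^{\mathsf T}Pe_t+\sqrt{H_sH_t}-o(\eta_j^2)\\&\ge R_s^2+R_sR'_s(m_t-m_s)-o(\eta_j^2).\end{aligned}$$
Dividing by $R_s\ge\eta_j/2$, we obtain
$$R_t\ge R_s+R'_s(m_t-m_s)-o(\eta_j).\tag{15}$$

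**Step 3: The slope at time $s_j$ is large.** We have $m_t=\bar\eta_j$ and $R_t=\bar\eta_j(1-2\epsilon+\epsilon/2)$. By (13),
$$\begin{aligned}R_s+R'_s(m_t-m_s)&=\sigma(m_s)\bar\eta_j-\epsilon m_s\chi'(\xi)(\xi-\tfrac12)\\&\ge\bar\eta_j\big[1-2\epsilon+\epsilon(\chi(\xi)-\chi'(\xi))\big].\end{aligned}$$
The inequality holds because $\chi'(\xi)\ne0$ forces $\xi<1$ and $m_s\le2\bar\eta_j$.

Thus (15) gives $\chi(\xi)-\chi'(\xi)\le1/2+o(1)$, so $\chi'(\xi)\ge c_\chi$ for large $j$. By (13), $R'_s\ge\epsilon c_\chi J_j$. This proves (14).

**Step 4: The residual.** By (3) and (10), the vector $-a_s/(2R_sR'_s)$ is within $L/(2R'_s)$ of $\nabla m(g_s)$. Hence
$$\Big\|-\frac{a_s}{\|a_s\|}-\frac{\nabla m(g_s)}{\|\nabla m(g_s)\|}\Big\|\le\frac{L}{R'_s\,\|\nabla m(g_s)\|}.$$
Pass to a subsequence that attains the upper limit in (14) and along which $\nabla m(g_s)$ converges. Lemma 2 and (12) give the result with $C_*=L/(\epsilon c_\chi c_0)$. ∎

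**Theorem 1 (Convergence without steady-state tightening).** Let Assumptions 1–3 hold, and apply (1) with the threshold (8), any $C^1$ potential $U$, and any $\alpha>0$. Every solution satisfies the constraints, and $x(t)-x_{g(t)}\to0$. Moreover:

1. Let $\mathcal K\subset\mathcal V$ be compact, with $\operatorname{res}>C_*/\sqrt{K_\omega}$ on $\mathcal K$. There are $c,C>0$ such that every solution with $g(t)\in\mathcal K$ on $[0,T]$ satisfies
$$\min_{[0,T]}m\ge c\,m(0),\qquad T\le C/m(0).$$
2. Every accumulation point $p$ of $g(t)$ satisfies $\operatorname{res}(p)\le C_*/\sqrt{K_\omega}$. If $K_\omega=\infty$, every accumulation point is a KKT point of $U$ on $\mathcal V$.

*Proof.* The opening claims are in Lemma 1.

By Lemma 5 and compactness, there is $j_0$ such that no solution descends a step $j\ge j_0$ at a point of $\mathcal K$. Take the smallest $j\ge j_0$ with $\bar\eta_j<\epsilon m(0)/4$. Since the levels are geometrically spaced and $m$ is bounded, $\bar\eta_j\ge c\,m(0)$.

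By Lemma 4, $m>\bar\eta_j$ on $[0,\tau]$. A first time in $[0,T]$ with $m=\bar\eta_j$ would therefore be a descent of step $j$, which is excluded. Hence $m\ge c\,m(0)$ on $[0,T]$. Lemma 3 then gives $\dot U\le-c\,m(0)$. Since $U$ is bounded on $\mathcal V$, part 1 follows.

Suppose that an accumulation point $p$ violates part 2. By lower semicontinuity, part 1 applies to $\mathcal K=B\cap\mathcal V$ for a closed ball $B$ about $p$, of radius $2d_0$. The reference cannot remain in $B$ forever, yet it returns arbitrarily close to $p$. There are thus infinitely many disjoint intervals $[s,t]$ on which $g\in B$ and $\|g(t)-g(s)\|\ge d_0$.

Their lengths are bounded below because $\rho$ is bounded. Lemma 4 therefore gives $m(s)+m(t)\le C\int_s^tm$. By (4) and Lemma 3,
$$d_0\le C\int_s^tm\le C\big(U(g(s))-U(g(t))\big).$$
This contradicts the fact that $U(g(t))$ is nonincreasing and bounded below. ∎

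**Corollary 1.** In Theorem 1, suppose that $K_\omega=\infty$, that $\mathcal V$ is convex, and that $U$ is convex with a unique minimizer $r$ over $\mathcal V$. Then every solution converges to $(x_r,r)$. For each $\delta>0$, it satisfies $U(g)\le U(r)+\delta$ after time at most $C_\delta/m(0)$.

*Proof.* Let $p$ be a KKT point. Convexity of $\mathcal V$ gives $\nabla y_i(p)^{\mathsf T}(r-p)\ge0$ for every active $i$. Hence $\nabla U(p)^{\mathsf T}(r-p)\ge0$, so $U(r)\ge U(p)$ and $p=r$. Part 2 of Theorem 1 gives convergence. Part 1, applied to $\{g\in\mathcal V\mid U(g)\ge U(r)+\delta\}$, gives the time bound. ∎

Unlike [5, Corollary 1], this statement concerns the original admissible set and allows $r$ to lie on its boundary.

### C. Lower Bounds

We now show that the loss of Lipschitz continuity is necessary. Call $p\in\partial\mathcal V$ a *face point* if exactly one constraint is active there, and write $y$ for the corresponding $y_i$.

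**Theorem 2 (Trapping under Lipschitz gradients).** Let Assumptions 1 and 2 hold. Fix a face point $p$ and $\alpha_0>0$. There is $c_*\in(0,1/2]$ with the following property. Let $\Gamma$ be any lossless threshold with a $K$-Lipschitz gradient, $K\ge1$. Let $\alpha\ge\alpha_0$, and suppose that
$$\nabla U(p)\ne0,\qquad \operatorname{res}(p)\le c_*/\sqrt K.$$
Then every solution with $g(0)$ sufficiently close to $p$ converges to some $(x_{\bar g},\bar g)$, where $\bar g\in\partial\mathcal V$ and $\|\bar g-g(0)\|\le Cy(g(0))$.

*Proof.* Until $c_*$ is chosen, constants are independent of $K$, $\Gamma$, $U$, and $\alpha$. Neighborhoods may depend on $K$ and $U$.

We first use the argument behind Glaeser's inequality [7]. Since $\Gamma\le\Gamma_{\min}$, the ball of radius $s=c\sqrt{\Gamma(g)/K}$ about $g$ lies in $\mathcal V^\circ$. Therefore
$$0<\Gamma(g)-s\|\nabla\Gamma(g)\|+Ks^2/2,$$
which gives $\|\nabla\Gamma\|\le C\sqrt{K\Gamma}$. By (3), also $\|a\|\le C\sqrt{K\Gamma}$. Since $b\ge c\,\Gamma$, every velocity of norm at most $c\sqrt{\Gamma/K}$ is feasible.

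Let $u=\|\nabla U(p)\|$, and apply (6) to such a velocity in the direction $-\nabla U(p)$. As $\Gamma\to0$ at $p$, the quadratic term is negligible, and
$$\dot U\le-c\,u\sqrt{\Gamma/K}\quad\text{for }g\text{ near }p.\tag{16}$$

By the residual bound, there is $\lambda\ge u/(2\|\nabla y(p)\|)$ such that $\psi=U-\lambda y$ satisfies $\|\nabla\psi\|\le2c_*u/\sqrt K$ near $p$. Define
$$\Lambda(x,g)=U(g)-\psi(\pi(x))=\lambda y(g)+\psi(g)-\psi(\pi(x)).$$
Both $g-\pi(x)$ and $\frac d{dt}\pi(x)$ are bounded in norm by $C\sqrt\Gamma\le Cy$. On a ball $B$ about $p$, it follows that
$$|\Lambda-\lambda y|\le Cc_*uy,\qquad \dot\Lambda\le-(c-Cc_*)\,u\sqrt{\Gamma/K}.\tag{17}$$
Choose $c_*$ so small that $|\Lambda-\lambda y|\le\lambda y/2$ and $Cc_*\le c/2$.

From now on, constants may depend on $K$. Integrating (17) while $g$ remains in $B$ gives
$$y(g(t))+\int_0^t\sqrt\Gamma\le Cy(g(0)).$$
By (4), $\|g(t)-g(0)\|\le Cy(g(0))$. If $g(0)$ is close enough to $p$, the reference therefore never leaves $B$.

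Since $\|\dot x\|\le C\sqrt\Gamma$ is integrable, $x$ converges. Since $e\to0$, the reference $g=\pi(x_g)$ converges as well. Its limit cannot lie in $\mathcal V^\circ$, where $\Gamma>0$, because $\sqrt\Gamma$ is integrable. ∎

For fixed $\alpha$, let $E(\Gamma)$ be the supremum of the residual over all $C^1$ potentials, all solutions, and all accumulation points of their references.

**Corollary 2 (Sharp smoothness threshold).** Let Assumptions 1–3 hold, let $\ell\ge2$, and suppose that $\mathcal V$ has a face point.

1. For all sufficiently large $K$,
$$\frac c{\sqrt K}\le\inf\{E(\Gamma)\mid\Gamma\text{ lossless},\ \nabla\Gamma\text{ is }K\text{-Lipschitz}\}\le\frac C{\sqrt K},$$
with $c,C$ independent of $K$.
2. For a modulus $\omega$, there is a lossless threshold with gradient modulus $O(\omega)$ and $E(\Gamma)=0$ if and only if $\omega(t)/t\to\infty$ as $t\downarrow0$.

The lower bound already holds for strictly convex quadratic potentials with minimizer in $\mathcal V^\circ$, on an open set of initial conditions.

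*Proof.* For the upper bound, use Proposition 1 and Theorem 1 with $\omega(t)=Kt/C_1$. The same results give the "if" direction of part 2.

For the lower bound, let $p$ be a face point. Choose a unit vector $v$ at angle $\arcsin(c_*/\sqrt K)$ from $\nabla y(p)$. These vectors are linearly independent, so some $z$ satisfies $\nabla y(p)^{\mathsf T}z>0>v^{\mathsf T}z$. Scale $z$ so that $r=p+z\in\mathcal V^\circ$.

Since $v^{\mathsf T}z<0$, there is $S\succ0$ with $Sz=-v$. For $U=\frac12(g-r)^{\mathsf T}S(g-r)$, we have $\nabla U(p)=v$ and $\operatorname{res}(p)=c_*/\sqrt K$. By Theorem 2 and lower semicontinuity, all solutions starting near $p$ converge to points with residual at least $c_*/(2\sqrt K)$.

Finally, if $K_\omega<\infty$, a gradient with modulus $O(\omega)$ is Lipschitz. This gives the "only if" direction. ∎

The softmin barrier of [5] is
$$H_\beta=-\frac1\beta\log\Big(\sum_i\exp(-\beta\Delta_i)+\sum_{i\in\mathcal J}\exp(-\beta y_i)\Big),$$
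where $\mathcal J$ indexes the $y_i$ that take negative values. It is not lossless, but the same argument shows what it costs to shrink the discarded layer.

**Proposition 2 (Cost of sharpening the softmin).** Let $p$ be a face point with $\nabla U(p)\ne0$ and $\operatorname{res}(p)\le c_*$, after decreasing $c_*$ if necessary. There are balls $B'\subset B$ about $p$ and constants $c,\beta_0>0$ such that, for $\beta\ge\beta_0$:

1. $H_\beta\ge0$ implies $y\ge\log\beta/(2\beta)$.
2. Under (1) with $H=H_\beta$, every trajectory with $H_\beta(0)>0$ and $g(0)\in B'$ keeps $g$ in $B$ for a time at least $c\beta/\log\beta$.

The constants are uniform over $\alpha\ge\alpha_0$ and over the potentials $kU$, $k\ge1$.

*Proof.* Let $\Delta$ be the DSM of the active constraint. If $H_\beta\ge0$, then
$$\exp(-\beta y)\le1-\exp(-\beta\Delta)\le C\beta y^2.\tag{18}$$
For large $\beta$, this fails when $y<\log\beta/(2\beta)$, which proves part 1.

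Set $\delta=2\log\beta/\beta$. Near $p$, every other term of the softmin exceeds $\Delta$ by at least $y/2$. When $y\ge\delta$, each such term has softmin weight at most $1/\beta$, and $H_\beta\ge\Delta-2n_c/\beta^2$. For large $\beta$, it follows that
$$\|a\|\le Cy,\qquad b\ge D/2+\alpha_0H_\beta\ge c(V+H_\beta)\ge cy^2.$$

Since $b\ge0$ throughout the safe set [5, Proposition 1], (5) and (6) remain valid. Replacing $U$ by $kU$ preserves $\dot U\le0$ and only divides the last term of (6) by $k$. Hence (16) and (17) hold for $y\ge\delta$, with $K=1$ and $\sqrt\Gamma$ replaced by $y$. For $y<\delta$, the bound $\dot U\le0$ gives $\dot\Lambda\le C\delta$.

Thus $\dot\Lambda\le-cy+C\delta$ on a ball $B$. Integrating and using (4) gives
$$\|g(t)-g(0)\|\le C\big(y(g(0))+\delta t\big)$$
until $g$ leaves $B$. Part 2 follows for a sufficiently small $B'$. ∎

### D. Discussion and Comparison

*1) Relation to earlier convergence results.* Without a plant, CBF-based gradient flows converge to KKT points under constraint qualifications [8]. Safety filters are also known to create undesired equilibria [9], [10]. For a regular barrier and a filtered gradient flow, these occur where the potential gradient is normal to the boundary. The limits in Corollary 2 are not of this kind. They lie where $\nabla_gH$ vanishes, a situation excluded by hypothesis in [5, Theorem 1].

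Convergence to a nonstationary boundary point is called *jamming* in nonlinear programming, where the classical example is due to Wolfe [11]. Feasible-direction methods prevent it with a decreasing sequence of tolerances [12], and the levels $\eta_j$ are reminiscent of that device. Here they are built into a fixed barrier and require no switching or memory.

*2) Parameter selection and limitations.* The parameter $\epsilon$ sets the fraction of the transient margin that is given up, and $\omega$ sets the steepness of the steps. Neither depends on the target. The guarantees concern exact, continuous-time dynamics, and we make no claim about sampling or disturbances at the scale of the smallest steps. Terracing also does not remove true KKT points behind obstacles.

## V. EXAMPLES

### A. A Circular Obstacle

Let $\dot x=g-x$ in $\mathbb R^2$, with $V=\|x-g\|^2$, $h_1=\|x\|^2-1$, and $h_2=16-\|x\|^2$. The thresholds $\Gamma_1=(\|g\|-1)^2$ and $\Gamma_2=(4-\|g\|)^2$ satisfy the standing assumptions. Take $U=\frac12\|g-r\|^2$ with $r=(2,0)$. The KKT points are $r$ and $p_0=(-1,0)$.

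Fix $K\ge1$ and a point $p\ne p_0$ of the unit circle so close to $p_0$ that $\operatorname{res}(p)\le c_*/\sqrt K$. By rotational symmetry, one value of $c_*$ serves the whole circle. Start at rest, sufficiently close to $p$, at distance $d$ from the obstacle. The three designs behave as follows.

- **Any lossless threshold with a $K$-Lipschitz gradient.** The reference converges to a point on the obstacle and never reaches $r$, by Theorem 2.
- **The softmin barrier.** For small $d$, (18) shows that the initial state is admitted only if $\beta\ge\beta_0$ and $\beta/\log\beta\ge c/d$. By Proposition 2, the transfer takes time at least $c/d$ for every such $\beta$, and the time diverges as $\beta\to\infty$.
- **The terraced threshold with $K_\omega=\infty$.** Since $U(p)<U(p_0)$, the reference stays in a sublevel set whose only KKT point is $r$. By Theorem 1, it converges to $r$ and reaches any fixed neighborhood of $r$ within time $C/d$.

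From these initial states, one fixed terraced barrier is thus, up to a constant, at least as fast as a softmin tuned separately for each $d$.

### B. A PD-Controlled Manipulator

The manipulator of [5] uses its mechanical energy as $V$. There $D=\dot q^{\mathsf T}K_D\dot q$ is only semidefinite, so Assumption 1 fails. The following weaker conclusion still holds.

**Proposition 3.** In Assumption 1, replace the lower bound on $D$ by $D\ge0$, and assume that $x_g$ is globally attractive for each constant $g\in\mathcal V$. Under (8) with $K_\omega=\infty$, every solution is safe and its reference has a KKT accumulation point. In particular, no reference converges to a non-KKT point.

*Proof.* We still have $b\ge\alpha H>0$. Existence, safety, (5), (6), Lemmas 4 and 5, and the bound $m\ge c\,m(0)$ in Theorem 1 therefore remain valid.

Suppose that no accumulation point of $g$ is a KKT point. By lower semicontinuity, $g$ eventually stays in a compact set of positive residual. Hence $m$ is bounded away from zero.

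Let $(\bar x,\bar g)$ be a limit point of the solution. Since $\rho$ is square integrable, the limit set contains the constant-reference trajectory from $(\bar x,\bar g)$, and hence the point $(x_{\bar g},\bar g)$. At that point $b=\alpha\Gamma(\bar g)>0$ and $\nabla U\ne0$, so (6) gives $\dot U\le-c$ on a neighborhood. The solution has bounded speed and therefore spends infinite time in that neighborhood. This contradicts the boundedness of $U$. ∎

Proposition 3 applies to the manipulator with $\pi(q,\dot q)=q$, provided that joint limits make $\mathcal V$ compact and the constraint qualification holds.

## VI. CONCLUSION

Under Assumptions 1–3, the closed-form law of [5] can retain every strictly admissible reference and still converge to the KKT set of the original constraints. A terraced Lyapunov threshold achieves this for all potentials and gains at once. For multidimensional references and an admissible set with a face point, the regularity it requires is optimal. Every concave gradient modulus weaker than Lipschitz suffices, whereas a Lipschitz constant $K$ leaves an optimal worst-case residual of order $K^{-1/2}$.

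## REFERENCES

[1] A. D. Ames, S. Coogan, M. Egerstedt, G. Notomista, K. Sreenath, and P. Tabuada, "Control barrier functions: Theory and applications," in *Proc. European Control Conference*, 2019, pp. 3420–3431.

[2] E. Garone, S. Di Cairano, and I. Kolmanovsky, "Reference and command governors for systems with constraints: A survey on theory and applications," *Automatica*, vol. 75, pp. 306–328, 2017.

[3] M. M. Nicotra and E. Garone, "The explicit reference governor: A general framework for the closed-form control of constrained nonlinear systems," *IEEE Control Systems Magazine*, vol. 38, no. 4, pp. 89–107, 2018.

[4] V. Freire and M. M. Nicotra, "Using dynamic safety margins as control barrier functions," arXiv:2404.01445.

[5] S. Nakano, E. Garone, and G. Notomista, "Optimization-free constrained control with guaranteed recursive feasibility: A CBF-based reference governor approach," arXiv:2604.04001, 2026.

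[6] Z. Shangguan, W. Xiao, B. Yang, and X. Guan, "Reference-governed distributed safe gradient flow for safe optimal output agreement of multi-agent systems," arXiv:2607.02192, 2026.

[7] G. Glaeser, "Racine carrée d'une fonction différentiable," *Annales de l'Institut Fourier*, vol. 13, no. 2, pp. 203–210, 1963.

[8] A. Allibhoy and J. Cortés, "Control-barrier-function-based design of gradient flows for constrained nonlinear programming," *IEEE Transactions on Automatic Control*, vol. 69, no. 6, 2024.

[9] M. F. Reis, A. P. Aguiar, and P. Tabuada, "Control barrier function-based quadratic programs introduce undesirable asymptotically stable equilibria," *IEEE Control Systems Letters*, vol. 5, no. 2, pp. 731–736, 2021.

[10] P. Mestres, Y. Chen, E. Dall'Anese, and J. Cortés, "Control barrier function-based safety filters: Characterization of undesired equilibria, unbounded trajectories, and limit cycles," arXiv:2501.09289, 2025.

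[11] P. Wolfe, "On the convergence of gradient methods under constraint," *IBM Journal of Research and Development*, vol. 16, no. 4, pp. 407–411, 1972.

[12] G. Zoutendijk, *Methods of Feasible Directions*. Amsterdam: Elsevier, 1960.
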